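\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{pr}{Problem}
\newcommand{\inp}{\textsf{Input: }}
\newcommand{\ques}{\textsf{Question: }}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\tst}{\mathrm{test}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\err}{\mathrm{err}}

\title{Beating exhaustive search over free edges\\ under a master list}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the stable marriage problem with ties, a free edge may belong to a matching but never blocks one. Free edges make it NP-complete to decide whether a super-stable matching exists, even if the lists of one side are derived from a master list. The known algorithm tries all $2^k$ subsets of the $k$ free edges.

We show that under such a master list the base 2 is not optimal. For some constant $\varepsilon>0$, a zero-error randomized algorithm solves instances with $m$ edges in expected time $O((2-\varepsilon)^k+m)$. It also handles forced edges, forbidden edges and a lower bound on the size of the matching, and it covers strong stability if only one side has ties. As a byproduct, we count the satisfying assignments of a comparator circuit with $k$ variables and $O(k)$ wires exponentially faster than by enumeration. The constant $\varepsilon$ is tiny, and the algorithms use exponential space.
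\end{abstract}

\section{Introduction}

An instance of the \emph{stable marriage problem}~\cite{GS62} is a bipartite graph of men and women, each of whom ranks their neighbors. If the rankings contain ties, there are several ways to say that an edge blocks a matching~\cite{Irv94}. The most demanding notion is \emph{super-stability}: each edge outside the matching must have an end vertex who strictly prefers their partner. This requirement is waived for \emph{free} edges, which model pairs who can be matched by a central authority but cannot deviate on their own.

Cseh and Heeger~\cite{CH19} proved two facts about free edges. First, they make the existence of a super-stable matching NP-complete, even if all women rank the men according to one \emph{master list}. Second, an instance with $m$ edges, $k$ of which are free, can be solved in $O(2^km)$ time by guessing which free edges are used. We ask a question that lies between these two facts. \emph{The master list does not remove the hardness, but does it remove the need to try all $2^k$ guesses?} We show that it does.

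\subsection{Literature review}

\paragraph{Restricted edges and master lists.} Without free edges, super-stable matchings can be found in linear time, even if some edges are forced or forbidden~\cite{FIM07}. With strict lists, stability with free edges is known as social stability. Askalidis et al.~\cite{AIKMP13} showed that a largest socially stable matching is NP-hard to find, and they solved the case of few free edges by enumeration. Master lists were studied systematically by Irving, Manlove and Scott~\cite{IMS08}. We know of no earlier algorithm for the problems of~\cite{AIKMP13,CH19} whose base in $k$ is below 2, with or without a master list.

\paragraph{Comparator circuits.} The connection between stable matchings and comparator circuits is due to Mayr and Subramanian~\cite{MS92}. Feder~\cite{Fed92} built on the fact that such circuits never increase Hamming distances. G\'al and Robere~\cite{GR20} proved that the number of useful gates is at most quadratic in the number of wires. The work closest to ours is by Cavalar and Lu~\cite{CL23}. They count the satisfying assignments of a comparator circuit with $k$ variables and $k^{1.5}/O(h\sqrt{\log k})$ gates deterministically in time $2^{k-h}k^{O(1)}$. For linear size, this saves $h=\Theta(\sqrt{k/\log k})$ in the exponent. Savings of $\Omega(k)$ are known for De Morgan formulas of linear size~\cite{San10}, which comparator circuits simulate, and for sparse threshold circuits of depth two~\cite{IPS13}.

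\paragraph{Techniques.} Like Cavalar and Lu, we fix most variables and look up what remains in a table. Cutting a computation into phases, and selecting variables that matter in the same few phases, comes from lower bounds for branching programs~\cite{AM88}. Lemma~\ref{le:predict} adapts the proof of Friedgut's junta theorem~\cite{Fri98}; see Austin~\cite{Aus16} for a related application to Lipschitz maps. Its choice of a density by pigeonhole resembles the one in~\cite{IPS13}.

\subsection{Our contributions}

In Section~\ref{se:networks} we obtain savings of $\Omega(k)$ for comparator circuits with $O(k)$ wires and any number of gates. The circuit may also test inequalities between its wires at any time. In Section~\ref{se:stability} we express super-stability under a master list by such a circuit, using six non-constant wires per free edge. Table~\ref{ta:results} lists the resulting bounds.

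Our $\varepsilon$ comes from an iterated exponential, so the results concern the limits of exhaustive search and are not practical. We do not improve on $2^k$ without a master list, nor for strong stability with ties on both sides.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & previous & this paper\\ \hline
super-stability & $O(2^km)$~\cite{CH19} & $O((2-\varepsilon)^k+m)$\\
strong stability, one-sided ties & $O(2^km)$~\cite{CH19} & $O((2-\varepsilon)^k+m)$\\
maximum size, strict lists & $2^km^{O(1)}$~\cite{AIKMP13} & $O((2-\varepsilon)^k+m)$\\ \hline
comparator circuits of size $O(k)$ & $2^{k-\Omega(\sqrt{k/\log k})}$~\cite{CL23} & $2^{k-\Omega(k)}$\\ \hline
\end{tabular}
\medskip
\caption{The first three rows are decision problems with $k$ free edges and a master list on one side. The last row is counting satisfying assignments. The previous algorithms are deterministic, while ours are zero-error randomized.}
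\label{ta:results}
\end{table}

\section{Preliminaries}

\paragraph{Matchings.} Let $G=(U\cup W,E)$ be a bipartite graph with $m$ edges and no isolated vertices, in which each vertex has a weak order on its neighbors. Being unmatched is worse than having any partner. An edge outside a matching $M$ \emph{super-blocks} $M$ if both its ends like it at least as much as their situation in $M$. It \emph{strongly blocks} $M$ if, in addition, one end strictly prefers it. Let $P$, $Q$ and $F$ be disjoint sets of forbidden, forced and free edges. We call $M$ \emph{super-stable (strongly stable) with restricted edges} if it avoids $P$, contains $Q$, and is super-blocked (strongly blocked) only by edges of~$F$. The women's lists are \emph{derived from a master list} if they are restrictions of one weak order on $U$. The indifference classes of this order are the \emph{tiers}.

\paragraph{Networks.} A \emph{network} has a set of \emph{lines} (wires), each labeled by $0$, $1$ or a literal over $x_1,\dots,x_k$, and a sequence of instructions of two kinds.
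\begin{itemize}
\item The \emph{comparator} $\cmp(p,q)$ puts the smaller of the values of lines $p$ and $q$ on $p$, and the larger on $q$.
\item The \emph{test} $\tst(p,q)$ changes nothing. It is \emph{violated} if $p$ carries 1 and $q$ carries~0.
\end{itemize}
An input $x\in\{0,1\}^k$ is \emph{accepted} if it violates no test. The \emph{size} of a network is its number of lines plus its number of instructions.

A \emph{state} assigns a bit to each line. We write $\Phi_t(x)$ for the state after $t$ instructions and $d$ for Hamming distance. A comparator is monotone and preserves the number of ones. It lowers the distance between two states by 2 if they show $01$ and $10$ on its lines, and preserves it otherwise.

A \emph{symbolic state} $\sigma$ assigns a constant or a literal to each line, and $\sigma(y)$ is its value under the assignment $y$. For a set $e$ of lines, $\sigma\oplus e$ arises by negating the entries on $e$.

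\paragraph{Tools.} Random assignments are uniform. We write $\binom{n}{\le r}$ for the number of subsets of size at most $r$ of an $n$-set. For every $\gamma>0$, this is at most $2^{\gamma n}$ once $r/n$ is small enough. We use two tail bounds~\cite{McD89}, valid for $\theta>0$.
\begin{itemize}
\item (Azuma) If $|X_j|\le C$ and each $X_j$ has nonpositive expectation given the past, then $\Pr[X_1+\dots+X_s\ge\theta]\le\exp(-\theta^2/(2sC^2))$.
\item (McDiarmid) If flipping one bit changes $f\colon\{0,1\}^k\to\mathbb R$ by at most $C$, then $\Pr[f\ge\Ex f+\theta]\le\exp(-2\theta^2/(kC^2))$.
\end{itemize}
For $f\colon\{0,1\}^k\to\{-1,1\}$, the \emph{influence} $I_j$ is the probability that flipping $x_j$ changes $f$. In terms of Fourier coefficients, $I_j=\sum_{Y\ni j}\hat f(Y)^2$. Resampling the variables of a set $S$ changes $f$ with probability $\frac12\sum_{Y\cap S\ne\emptyset}\hat f(Y)^2$. Hypercontractivity gives
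\begin{equation}\label{eq:hyper}
I_j^{\le K}:=\sum_{Y\ni j,\ |Y|\le K}\hat f(Y)^2\le 3^KI_j^{3/2}.
\end{equation}
These facts can be found in~\cite[Chapters 2 and 9]{OD14}.

\section{Comparator networks}
\label{se:networks}

\begin{pr}\textsc{network-count}\\
\inp A network with $k$ variables and size $N$.\\
\ques How many inputs does it accept?
\end{pr}

\begin{theorem}\label{th:network}
For every positive integer $c$ there is an $\varepsilon>0$ such that, if at most $ck$ lines are labeled by literals, \textsc{network-count} can be solved by a zero-error randomized algorithm in expected time $O((2-\varepsilon)^k+N)$.
\end{theorem}

An ordinary comparator circuit is the case of a single test, placed at the end, between a constant 1 and the output line.

The idea is as follows. We cut the network into a constant number of phases and fix all variables except for a small constant fraction. At the phase boundaries, the state is then typically close to a symbolic state (Lemma~\ref{le:predict}). The number of lines that carry a variable can drop in only a few phases. The other phases can be simulated symbolically with little branching (Lemma~\ref{le:query}). The few hard phases look the same for exponentially many settings of the fixed variables (Lemma~\ref{le:courses}), so the work spent on them can be shared.

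We first remove the dependence on $N$, by an algorithmic version of the argument in~\cite{GR20}.

\begin{lemma}\label{le:shrink}
For fixed $c$, a network as in Theorem~\ref{th:network} can be turned in $O(N+k^4)$ time into one of size $O(k^4)$ that has the same literal lines and accepts the same inputs.
\end{lemma}

\begin{proof}
We scan the instructions and maintain a table, initially empty, of valid inequalities between distinct non-constant lines. If a comparator involves a constant line, or the table orders its two lines, then it acts as the identity or as a swap. We drop it and rename lines accordingly.

Otherwise we keep $\cmp(p,q)$ and update the table for every other line $o$. If exactly one of $p\le o$ and $q\le o$ was listed, we now list $p\le o$ instead. If exactly one of $o\le p$ and $o\le q$ was listed, we now list $o\le q$ instead. Then we add $p\le q$. The table remains valid and grows by one, so we keep at most $(ck)^2$ comparators.

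Constant lines now occur only in tests, so two of them suffice. Between consecutive comparators we keep one copy of each of the $O(k^2)$ possible tests. \qed
\end{proof}

At most $k/2$ variables label more than $2c$ lines. We try all their values, and we add idle lines so that every other variable labels exactly $2c$ lines. After renaming $c$ and $k$, it remains to reach expected time $2^{k-\Omega(k)}$ under the following assumptions, which hold for the rest of this section: \emph{the size is polynomial in $k$, every variable labels exactly $c$ lines, and $k$ is large.} In particular, flipping one variable changes $\Phi_t$ on at most $c$ lines.

For a set $S$ of variables, let $\Phi^-_t(x,S)$ and $\Phi^+_t(x,S)$ be the states at time $t$ when all lines labeled by a literal of $S$ start with 0, respectively with 1, and the other lines start as under $x$. Let $Z_t(x,S)$ be the set of lines on which these two states differ. This set has exactly $c|S|$ elements and depends only on the values of $x$ outside $S$. Changing $x$ on $S$ changes $\Phi_t(x)$ only on $Z_t(x,S)$. Moreover, $Z_t(x,S)$ is contained in the set $Z_t:=Z_t(x,\{1,\dots,k\})$ of $ck$ lines, which does not depend on~$x$.

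\paragraph{Predicting the state.} A \emph{predictor} for time $t$ consists of a set $S$ of variables, a string $z\in\{0,1\}^S$, and an \emph{owner} in $S$ for some of the lines. It predicts the value $D_t(x)_p=\Phi_t(x')_p$ for line $p$, where $x'$ agrees with $x$ outside $S$. On $S$, the string $x'$ is the complement of $z$ if $p$ has an owner $j$ with $x_j\ne z_j$, and it is $z$ otherwise. Let $e_t(x)$ be the set of lines on which $D_t(x)$ and $\Phi_t(x)$ differ. Two properties are immediate.
\begin{enumerate}
\item[(P1)] Once $x$ is fixed outside $S$, the prediction $D_t$ is a symbolic state in which each line carries a constant or a literal of its owner. The lines carrying literals, and those of $e_t(x)$, lie in $Z_t(x,S)$.
\item[(P2)] If no variable owns more than $\Delta$ lines, then flipping one variable changes $|e_t(x)|$ by at most $3c+\Delta$.
\end{enumerate}

Let $I_{jp}$ be the influence of variable $j$ on line $p$ at time $t$. Then $\sum_pI_{jp}\le c$ for every $j$. Given a finite list of pairs $(\tau,\delta)$, we define \emph{random predictors} as follows. For each $t$ and $\tau$, fix a set $\Gamma$ of pairs $(j,p)$ that contains all pairs with $I_{jp}\ge\tau$ and none with $I_{jp}<\tau/2$. Draw $(\tau,\delta)$ uniformly from the list, put each variable into $S$ independently with probability $\delta$, and draw $z$ uniformly. The same draw serves all times $t$. Variable $j$ owns $p$ if it is the only variable of $S$ with $(j,p)\in\Gamma$. Thus no variable owns more than $2c/\tau$ lines.

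\begin{lemma}\label{le:predict}
For all $\eta,\delta_0\in(0,1)$ there is a list, depending only on $c$, $\eta$ and $\delta_0$, in which $0<\delta\le\delta_0$ for every pair, such that for every $t$ the random predictor and a random $x$ satisfy $\Ex\bigl[|e_t(x)|/(\delta k)\bigr]\le\eta$.
\end{lemma}

\begin{proof}
Put $\theta=\eta/(7c)$, $J=\lceil1/\theta\rceil$ and $\tau_1=\delta_0$. For $h=1,\dots,J$ let
\[
\delta_h=\theta\tau_h^2,\qquad K_h=\lceil1/(\theta\delta_h)\rceil,\qquad \tau_{h+1}=\min\{\theta\delta_h,\ \theta^29^{-K_h}\}.
\]
The list consists of the pairs $(\tau_h,\delta_h)$. Write $I_p=\sum_jI_{jp}$, so that $\sum_pI_p\le ck$. Call $(j,p)$ \emph{critical for $h$} if $\tau_{h+1}\le I_{jp}<\tau_h$ or $1/\tau_h<I_p\le1/\tau_{h+1}$. Let $\omega_h$ be the sum of $I_{jp}$ over these pairs. A pair is critical for at most two indices, so $\sum_h\omega_h\le2ck$.

Fix $h$ and write $\tau,\delta,K,\tau'$ for $\tau_h,\delta_h,K_h,\tau_{h+1}$. At most $c\tau'k\le c\theta\delta k$ lines have $I_p>1/\tau'$, and we count all of them as errors. For any other line $p$, let $S_p$ be $S$ without the owner of $p$. As $z$ is uniform, the string $x'$ used for $p$ is distributed as $x$ with $S_p$ resampled. Given $S$, the line is therefore mispredicted with probability at most
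\[
I_p/K+\sum_{j\in S_p}I_{jp}^{\le K},
\]
where the first term bounds the Fourier weight above level $K$. The first terms add up to at most $c\theta\delta k$. We split the expected total of the other terms into three parts.
\begin{enumerate}
\item Critical pairs contribute at most $\delta\omega_h$.
\item Pairs with $I_{jp}<\tau'$ have $I_{jp}^{\le K}\le\theta I_{jp}$ by~\eqref{eq:hyper}. They contribute at most $c\theta\delta k$.
\item The remaining pairs have $I_{jp}\ge\tau$ and $I_p\le1/\tau$. Such a line $p$ occurs in at most $2/\tau^2$ pairs of $\Gamma$, and $j\in S_p$ requires both $j$ and another of their variables to be in $S$. This has probability at most $2\delta^2/\tau^2=2\theta\delta$. The contribution is at most $2c\theta\delta k$.
\end{enumerate}
Dividing by $\delta k$ and averaging over $h$ gives at most $5c\theta+2c/J\le\eta$. \qed
\end{proof}

\paragraph{Symbolic runs.} We need a slight extension of tests. A \emph{check} inspects two lines and is \emph{violated} if their values form one of a prescribed set of pairs. When violated, it may overwrite one of the two lines with a constant, according to a fixed rule. A \emph{program} is a sequence of comparators and checks.

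The \emph{symbolic run} of a program from $\sigma$, under an assignment $y$, maintains a symbolic state. It makes a \emph{query} in two situations:
\begin{itemize}
\item before a comparator whose lines carry two different literals;
\item before a check whose entries are not both constant and violate it under some assignment.
\end{itemize}
A query reads from $y$ the one or two variables on these lines and substitutes their values on all lines. Consequently, every comparator acts as the identity or as a swap, and every check has a definite outcome.

For states $\xi$ and $\xi'$, let $\loss(\xi,\xi')\ge0$ be the amount by which the comparators of the program reduce their distance when all checks are ignored. Since comparators do not increase distances,
\begin{equation}\label{eq:loss}
\text{changing one line of $\xi$ or of $\xi'$ changes $\loss(\xi,\xi')$ by at most 2.}
\end{equation}
Put $V(\sigma)=\Ex\,\loss(\sigma(y),\sigma(y'))$ for independent $y$ and $y'$, and let $\lambda=1/(40000c^2)$.

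\begin{lemma}\label{le:query}
Suppose that every variable occurs on at most $2c$ lines of $\sigma$. Let $v\ge0$, and let $s\ge8(V(\sigma)+5v+1)$ be an integer. For random $y$, the probability that the symbolic run reaches an $s$-th query after at most $v$ violations is at most~$2^{-\lambda s}$.
\end{lemma}

\begin{proof}
We follow the value $V$ of the current symbolic state with respect to the remaining program. Executing a comparator only permutes entries, so it leaves $V$ unchanged. By~\eqref{eq:loss}, an overwritten line changes $V$ by at most 4. A query alters at most $4c$ entries, so it changes $V$ by at most $16c$.

Consider a query in a state $\sigma'$. Write assignments as $(g,h)$, where $g$ is the part about to be read. Each line depends on at most one variable. Hence the distance between $\sigma'(g,h)$ and $\sigma'(g',h')$ is the sum of their distances to $\sigma'(g',h)$. The triangle inequality at the end of the program now yields
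\begin{align*}
\loss(\sigma'(g,h),\sigma'(g',h'))\ \ge\ &\loss(\sigma'(g,h),\sigma'(g',h))\\
&+\loss(\sigma'(g',h),\sigma'(g',h')).
\end{align*}
The mean of the left side is $V$ before the query, and the mean of the last term is the expected value of $V$ after it. So $V$ does not increase in expectation. If the query is caused by a comparator, then with probability at least $1/8$ the assignments $g$ and $g'$ show $01$ and $10$ on its lines, in some order. In this case $V$ therefore drops by at least $1/4$ in expectation. If the query is caused by a check, then this check is violated with probability at least $1/4$.

Let $X_j$ be the change of $V$ in the $j$-th query, plus $1/4$, minus 1 if this query belongs to a check that turns out to be violated. Let $X_j=0$ if there is no $j$-th query. Then $|X_j|\le17c$, and $X_j$ has nonpositive expectation given the past. Since $V$ is never negative, the event in the lemma implies
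\[
X_1+\dots+X_s\ge s/4-(v+1)-V(\sigma)-4v\ge s/8.
\]
Azuma's inequality completes the proof. \qed
\end{proof}

\paragraph{Courses.} Times $0=t_0\le t_1\le\dots\le t_L$, where $t_L$ is the number of instructions, cut the network into $L$ \emph{phases}. Fix a phase $i$, an input $x$ and a set $B$ of variables. The \emph{lower run} executes the phase from $\Phi^-_{t_{i-1}}(x,B)$, and it sets $q$ to 1 whenever it violates $\tst(p,q)$. The \emph{upper run} starts from $\Phi^+_{t_{i-1}}(x,B)$, and it sets $p$ to 0 whenever it violates $\tst(p,q)$.

A state that starts between the two runs stays between them as long as it violates no test. So if the lower run ever exceeds the upper run on some line, then no input that agrees with $x$ outside $B$ is accepted. Otherwise we call $x$ \emph{alive} in phase $i$. The lines on which the runs differ at a given moment are then the \emph{tracks}. The sequence of the sets of tracks, over all moments of the phase, is the \emph{course}. Each violation in either run removes a track, so there are at most $c|B|$ violations.

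The course tells us how to execute the phase on any state between the two runs, given only its values on the initial tracks.
\begin{itemize}
\item An instruction on two tracks is executed as usual, and one on no track can be skipped.
\item A comparator on one track moves its value to whichever of the two lines is a track afterwards.
\item A test $\tst(p,q)$ on one track is passed if the track remains. If the track disappears, the test requires the value 0 when the track is $p$, and 1 when it is~$q$.
\end{itemize}

\begin{lemma}\label{le:courses}
There are $L$ and $\alpha>0$, depending only on $c$, such that the network can be cut into $L$ phases with the following property. Let $B$ be any set of at most $\alpha k$ variables, and let $H$ be any set of at most $c$ phases. Then the inputs that are alive in all phases of $H$ produce at most $2^{(1-\alpha)k}$ different tuples of courses in these phases.
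\end{lemma}

\begin{proof}
Let $\eta>0$ be a small constant, specified below in terms of $c$. Draw random predictors from Lemma~\ref{le:predict} with $\delta_0=1/2$, and call their set of variables~$A$. Given $x$, let $x'$ and $x''$ arise from it by independent resamplings of $A$.

\emph{Choosing the phases.} The function
\[
\varphi(t)=\Ex\bigl[d(\Phi_t(x'),\Phi_t(x''))/(\delta k)\bigr],
\]
with the expectation taken over all random choices including $\delta$, $A$ and $x$, is nonnegative and non-increasing. It starts at $c/2$, and each instruction lowers it by $O(1/k)$. We end a phase as soon as $\varphi$ has dropped by $\eta/2$ within it. Allowing empty phases, we get $L=\lceil c/\eta\rceil+1$ phases, in each of which $\varphi$ drops by at most~$\eta$.

\emph{Choosing $A$.} Let $B$ and $H$ be given. Write $\loss_i$ for the loss in phase $i$, and put
\[
R(x)=\sum_{i\in H}\Bigl(|e_{t_{i-1}}(x)|+\Ex_{x'}|e_{t_{i-1}}(x')|+\Ex_{x',x''}\,\loss_i\bigl(\Phi_{t_{i-1}}(x'),\Phi_{t_{i-1}}(x'')\bigr)\Bigr).
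\]
Then $\Ex[R/(\delta k)]\le3c\eta$. Also, $|A|\ge\delta k/2$ with probability tending to 1. By Markov's inequality, we can thus fix the predictors so that $a:=|A|\ge\delta k/2$ and $\Ex_xR(x)\le12c\eta a$. Set
\[
r=24c\eta a,\qquad s=\lceil a/(32c)\rceil,\qquad\gamma=\lambda/(64c).
\]
We take $\eta$ so small that $s\ge8(50r+1)$ and $\binom{ca}{\le5r}\le2^{\gamma a/2}$. Then we take $\alpha$ so small that $c|B|\le r$ and $\binom{ck}{\le c|B|}\le2^{\gamma a/2}$ for every $\delta$ in the list.

By (P2), \eqref{eq:loss} and McDiarmid's inequality, only $2^{k-\Omega(k)}$ inputs have $R(x)>r$. We set them aside. Write a remaining input as $x=(\rho,y)$, where $y$ is its part on~$A$. We describe its courses by $\rho$ and at most $a/2$ further bits.

\emph{The starting states.} Fix $i\in H$ and $t=t_{i-1}$. Given $\rho$, the prediction $D_t$ is a symbolic state over $A$. Call a variable \emph{crowded} if it occurs on more than $2c$ lines of $D_t$, and let $\kappa$ be the number of lines carrying crowded variables. Flipping all crowded variables changes the prediction on $\kappa$ lines, but the true state on at most $\kappa/2$. The two inputs thus have at least $\kappa/2$ errors between them. Averaging over the assignments of $A$ gives $\kappa\le4r$.

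Let $D'$ arise from $D_t$ by replacing these $\kappa$ entries with 0. Then $\Phi_t(x)=(D'\oplus e)(y)$ for some $e\subseteq Z_t(x,A)$ with $|e|\le5r$. Let $\sigma^-$ and $\sigma^+$ arise from $D'\oplus e$ by writing 0, respectively 1, on the lines of $Z=Z_t(x,B)$. The lower and upper runs start from $\sigma^-(y)$ and $\sigma^+(y)$.

Call any pair $(e,Z)$ with $e\subseteq Z_t(x,A)$, $|e|\le5r$, $Z\subseteq Z_t$ and $|Z|=c|B|$ an \emph{advice}. For given $\rho$ and $i$, there are at most $2^{\gamma a}$ of these pairs, and each defines $\sigma^-$ and $\sigma^+$ as above. For every advice and random $y'$, the mean distance between $\sigma^\pm(y')$ and $\Phi_t(\rho,y')$ is at most $r+4r+5r+r=11r$. By~\eqref{eq:loss},
\[
V(\sigma^\pm)\le r+44r=45r.
\]
We apply Lemma~\ref{le:query} with $v=r$ to both runs, for every $i\in H$ and every advice. The fraction of assignments $y$ for which one of these runs reaches $s$ queries after at most $r$ violations is at most $2c\cdot2^{\gamma a-\lambda s}\le2c\cdot2^{-\gamma a}$. We set these inputs aside as well. If a remaining input is alive in phase $i$, then its two symbolic runs have at most $c|B|\le r$ violations, so each makes fewer than $s$ queries.

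\medskip\noindent\textbf{Claim:} For such an input, the course is determined by $\rho$, the advice, the answers to the queries, and at most $2c|B|$ more bits.

\medskip
Substitute the answers of both runs into both $\sigma^-$ and $\sigma^+$ from the start. Now neither run makes a query. We first verify that on every line, the lower entry is at most the upper entry under \emph{all} assignments of the unread variables. This holds initially, and comparators preserve it. Suppose that the upper run violates $\tst(p,q)$, so that it has the constants 1 and 0 on $p$ and $q$. The lower run then has 0 on $q$. As it makes no query, it has a constant on $p$, which is 0 because $x$ is alive. Hence the pair of lower and upper entries on $p$ changes from $(0,1)$ to $(0,0)$. Symmetrically, a violation in the lower run changes a pair $(0,1)$ to $(1,1)$.

It follows that every line always carries one of the pairs
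\[
(0,0),\quad(1,1),\quad(0,1),\quad(\ell,\ell),\quad(0,\ell),\quad(\ell,1),
\]
where $\ell$ is a literal. It also follows that the runs differ on at most $c|B|$ lines under every assignment. Call the last two kinds of lines \emph{split}. The runs differ on a split line with probability $1/2$, so at most $2c|B|$ lines are split at the end of the phase.

The number of occurrences of $\ell$ in the two runs is constant over time, and the number of lines carrying $(\ell,\ell)$ never grows. Indeed, if the smaller output of a comparator is $(\ell,\ell)$, then some input has upper entry $\ell$ and lower entry at least $\ell$, so this input is $(\ell,\ell)$. The larger output is symmetric, and if both outputs are $(\ell,\ell)$, then so are both inputs.

Therefore, a variable that ever occurs on a split line also does so at the end. The values of these at most $2c|B|$ variables determine the tracks at all moments. This proves the claim.

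The remaining inputs thus produce at most
\[
2^{k-a}\bigl(2^{\gamma a}\cdot16^s\cdot2^{2r}\bigr)^c\le2^{k-a/2}
\]
tuples. Together with the inputs set aside, we get $2^{k-\Omega(k)}$ tuples, where the implied constant does not depend on $\alpha$. Decreasing $\alpha$ finishes the proof. \qed
\end{proof}

We now combine the lemmas. The one accepted input might well be among those that are badly predicted, so the algorithm has to list all such inputs.

\begin{proof}[of Theorem~\ref{th:network}]
Take $L$ and $\alpha$ from Lemma~\ref{le:courses}, and let $\beta=\frac12(2cL+1)^{-L}$. A \emph{setup} consists of a cut into $L$ phases and predictors for the times $t_1,\dots,t_L$ with a common set $B$ of $b$ variables. From now on, $D_i$ and $e_i$ refer to time $t_i$. We let $D_0$ be the initial labeling, in which each variable of $B$ owns its lines, so that $e_0=\emptyset$. Put
\[
\err(x)=\sum_{i=1}^L|e_i(x)|,\qquad s=\lceil\beta b/(8L)\rceil,\qquad r=32L\eta b.
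\]
Here the constant $\eta>0$ is so small that, for large $b$,
\begin{equation}\label{eq:eta}
8r<\beta b,\qquad s\ge8(9r+1),\qquad\binom{cb}{\le r}\le2^{\lambda s/2}.
\end{equation}
We draw the predictors from Lemma~\ref{le:predict}, with this $\eta$ and with a small constant $\delta_0\le\alpha/2$ specified below. A setup is \emph{good} if
\begin{itemize}
\item its cut satisfies Lemma~\ref{le:courses};
\item $\delta k/2\le b\le2\delta k$, and no variable owns more than $2c/\tau$ lines in any predictor;
\item $\Ex_x\err(x)\le r/4$.
\end{itemize}
We describe a procedure that is correct for every setup and fast for good ones.

\paragraph{Cells.} Go through all assignments $\rho$ outside $B$. Let $\mu_i(j)$ be the number of lines of $D_i$ that carry the variable $j\in B$. By (P1), $\sum_j\mu_i(j)\le cb$, so at least half of the variables have $\sum_{i=1}^L\mu_i(j)\le2cL$. Hence we can choose a set $B'\subseteq B$, depending on $\rho$, of at least $\beta b$ variables that share the same vector $(\mu_0,\dots,\mu_L)$. Note that $\mu_0=c$.

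A \emph{cell} is the set of inputs given by $\rho$ and one assignment of $B\setminus B'$. There are at most $2^{k-\beta b}$ cells, and they partition the inputs. Within a cell, we regard $D_i$ as a symbolic state over $B'$.

If $\mu_i>\mu_{i-1}$ for some $i$, we evaluate the network on every input of the cell. Otherwise, we call phase $i$ \emph{hard} if $\mu_i<\mu_{i-1}$, and \emph{easy} if $\mu_i=\mu_{i-1}$. At most $c$ phases are hard. We compute their lower and upper runs with respect to $B$, and we discard the cell unless its inputs are alive in all of them.

\paragraph{Traces.} The \emph{trace} of an input $x$ in the cell is defined phase by phase. When phase $i$ begins, the trace so far determines $e_{i-1}=e_{i-1}(x)$, a set of at most $r$ lines. The true state is then the value of $D_{i-1}\oplus e_{i-1}$.
\begin{enumerate}
\item \emph{Phase $i$ is easy.} Add a second set of lines carrying $D_i$. Append to the phase one equality check between each line and its counterpart. Run this program symbolically from $D_{i-1}\oplus e_{i-1}$, without overwriting, and record the answers to the queries. The trace ends with \emph{reject} when a test of the network is violated. It ends with \emph{give up} at the $s$-th query, or once more than $r$ equality checks are violated. Otherwise, the violated equality checks form $e_i(x)$.
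\item \emph{Phase $i$ is hard.} The trace ends with \emph{reject} if $x$ violates a test of the phase. If not, it ends with \emph{give up} if $|e_i(x)|>r$. Otherwise, it records $e_i(x)$.
\end{enumerate}
A trace that survives all phases ends with \emph{accept}.

We enumerate \emph{candidate} traces without going through the inputs. In an easy phase we branch on the answers. In a hard phase we branch on the outcome, which is one of the two endings or a subset of $Z_{t_i}(x,B)$ of size at most $r$. By~\eqref{eq:eta}, a phase has at most $4^s$ branches. So a cell has at most $4^{sL}\le2^{\beta b/2}$ candidates, and there are at most $2^{k-\beta b/2}$ in total.

By induction over the phases, an input of the cell has a given candidate as its trace exactly if it satisfies two conditions. It must agree with all recorded answers. In addition, each hard phase entered by the candidate, started from the value of $D_{i-1}\oplus e_{i-1}$, must have the recorded outcome.

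\paragraph{Keys.} The \emph{key} of a candidate contains the subcube of $\{0,1\}^B$, possibly empty, defined by the cell and the recorded answers. For each hard phase $i$ that the candidate enters, it also contains
\begin{itemize}
\item the index $i$, the course, and the recorded outcome;
\item the entries of $D_{i-1}\oplus e_{i-1}$ on the initial tracks;
\item the set $Z_{t_i}(x,B)$ and, on this set, the entries of $D_i$ and the final values of the lower run.
\end{itemize}
From these data and an assignment of $B$, we can execute the phase along its course and compare the result with $D_i$ on $Z_{t_i}(x,B)$. By (P1), there are no errors elsewhere. Thus \emph{the key alone determines the list of assignments of $B$ that have this trace}.

We store these lists in a search tree. When a key first appears, we compute its list and the length of the list in $2^bk^{O(1)}$ time. If a candidate ends with accept, we add that length to our count. If it ends with give up, we evaluate the network on $\rho$ together with each member of the list. Every input has one trace, so the final count is correct.

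Now assume that the setup is good. There are at most $2^L$ sets of phases, and by Lemma~\ref{le:courses} each has at most $2^{(1-\alpha)k}$ tuples of courses. The owners are fixed by the setup, so each symbolic entry in a key has only four possible values. The rest of a key therefore has at most $\binom{ck}{\le cb}^c2^{O(c^2b)}$ values. We take $\delta_0$ so small that this number times $2^b$ is at most $2^{\alpha k/2}$. Then all lists together take $2^{(1-\alpha/2)k}k^{O(1)}$ time.

\medskip\noindent\textbf{Claim:} For a good setup, only $2^{k-\Omega(k)}$ inputs are evaluated individually.

\medskip
By (P2) and McDiarmid's inequality, only $2^{k-\Omega(k)}$ inputs have $\err(x)>r/2$. These include all inputs whose trace gives up because of more than $r$ errors.

Call a cell \emph{rough} if the mean of $\err$ over it exceeds $r$. Since $\err\le cLb$, at least a constant fraction $r/(2cLb)$ of a rough cell has $\err(x)>r/2$. Hence the rough cells contain only $2^{k-\Omega(k)}$ inputs in total.

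Consider any other cell, and let $y$ and $y'$ be independent random inputs from it. The mean distance between $D_i(y)$ and $D_i(y')$ is $\mu_i|B'|/2$. It is within $2r$ of the mean distance between the true states, which does not increase with $i$. Therefore $\mu_i-\mu_{i-1}\le8r/|B'|<1$, and the cell is not evaluated in full.

It remains to bound the inputs of this cell that reach $s$ queries. Let phase $i$ be easy, and let $\sigma=D_{i-1}\oplus e$ for a fixed set $e$ of at most $r$ lines. The comparators of the phase map $\sigma(y)$ to within distance $|e|+\err(y)$ of $D_i(y)$, and this bound has mean at most $2r$. So the mean distance between $\sigma(y)$ and $\sigma(y')$ is $\mu_{i-1}|B'|/2$ before the phase and at least $\mu_i|B'|/2-4r$ after it. As $\mu_i=\mu_{i-1}$, we get $V(\sigma)\le4r$.

The added lines do not affect $V$, and with them each variable occurs at most $2c$ times. We apply Lemma~\ref{le:query} with $v=r$ and take a union bound over $i$ and $e$. By~\eqref{eq:eta}, the fraction of the cell that gives up at an $s$-th query is at most
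\[
L\binom{cb}{\le r}2^{-\lambda s}\le L\,2^{-\lambda s/2}=2^{-\Omega(k)}.
\]
This proves the claim. For a good setup, the procedure thus takes $2^{k-\Omega(k)}$ time.

\paragraph{Finding a good setup.} There are only $k^{O(L)}$ cuts, and we try them all. For each cut, we estimate the influences by sampling. In polynomial time, this gives valid sets $\Gamma$ with probability at least $9/10$. We then draw the predictors and run the procedure, stopping it if it exceeds the time bound for good setups.

Given valid sets $\Gamma$, Lemma~\ref{le:predict} and Markov's inequality show that $\Ex_x\err(x)\le4L\eta\delta k$ with probability at least $3/4$. This is at most $r/4$ if $b\ge\delta k/2$, and both bounds on $b$ hold with probability tending to 1. For the cut of Lemma~\ref{le:courses}, the setup is therefore good with probability at least $1/2$. We repeat until some run finishes, which takes at most two rounds in expectation. \qed
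\end{proof}

\section{Strong and super-stability}
\label{se:stability}

We return to matchings. In the following problem, the men's lists are arbitrary and the master list may contain ties. The problem is NP-complete already for $P=Q=\emptyset$ and $\nu=0$~\cite[Theorem~3]{CH19}.

\begin{pr}\textsc{master-super-free}\\
\inp A bipartite graph $G=(U\cup W,E)$ with weakly ordered lists, a master list from which the women's lists are derived, restricted edges $P$, $Q$ and $F$, and an integer $\nu$.\\
\ques Is there a super-stable matching with restricted edges of size at least~$\nu$?
\end{pr}

\begin{theorem}\label{th:super}
There is an $\varepsilon>0$ such that \textsc{master-super-free} can be solved by a zero-error randomized algorithm in expected time $O((2-\varepsilon)^k+m)$, where $k=|F|$.
\end{theorem}

\begin{proof}
For $X\subseteq F$, let $G_X$ arise by deleting $F\setminus X$ and treating the edges of $X$ as ordinary edges. A matching $M$ is super-blocked only by free edges exactly if it is super-stable in some $G_X$. For the forward direction, take $X=M\cap F$.

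Let $U_1,U_2,\dots$ be the tiers from best to worst. Given a matching $M$ of $G_X$, let $T_i$ be the set of women matched to tiers before $U_i$. The \emph{choice set} of $u\in U_i$ consists of his best neighbors in $G_X$ outside $T_i$. Then
\begin{equation}\label{eq:choice}
\begin{gathered}
\text{$M$ is super-stable in $G_X$ if and only if}\\
\text{the choice set of each man $u$ is empty or equal to $\{M(u)\}$.}
\end{gathered}
\end{equation}
Indeed, if $w$ lies in the choice set of $u$ and $uw\notin M$, then neither of them has a strictly better partner, so $uw$ super-blocks. Conversely, suppose that the condition holds, and let $uw\notin M$ with $u\in U_i$. If $w\in T_i$, then she strictly prefers her partner. Otherwise, $u$ strictly prefers his.

\paragraph{Construction.} We build a network with one variable $x_{uw}$ for each free edge, indicating whether $uw\in X$. Besides two constant lines $\mathbf0$ and $\mathbf1$, it consists of three copies of the following lines:
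\begin{itemize}
\item a line for each man, labeled 1, which means that he is unmatched;
\item a line for each woman, labeled 0, which means that she is unmatched;
\item for each free edge $uw$, a line $p$ labeled $x_{uw}$ and a line $q$ labeled $\neg x_{uw}$.
\end{itemize}
To \emph{process} a tier in a copy, we take its men one by one and go through each man's edges from best to worst. We number the women, and we break ties by increasing number in copies 1 and 3 and by decreasing number in copy 2.

For an edge $uw\notin F$ we apply $\cmp(u,w)$, which matches $u$ and $w$ if both are unmatched. For a free edge we apply
\[
\cmp(p,u),\quad\cmp(p,w),\quad\cmp(u,q),\quad\cmp(p,u).
\]
On the lines $u$ and $w$, this sequence acts as $\cmp(u,w)$ if $x_{uw}=1$, and as the identity if $x_{uw}=0$.

The tiers are handled in order, each in three stages.
\begin{enumerate}
\item Process the tier in copies 1 and 2. Let $w^*$ denote the line of $w$ in copy 3. After each $\cmp(u,w)$ insert $\tst(u,w^*)$, and after each $\cmp(p,w)$ insert $\tst(p,w^*)$.
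\item For each neighbor of the tier, use two tests to require that her lines in copies 1 and 2 are equal.
\item Process the tier in copy 3.
\end{enumerate}

\noindent\textbf{Claim:} This network accepts $X$ if and only if $G_X$ has a super-stable matching. In that case the matching is unique, and all three copies compute it.

\medskip
($\Rightarrow$) Suppose that no test is violated, and assume inductively that all copies have computed the same matching before tier $i$. During stage 1, copy 3 still holds $T_i$. The tests of this stage say that an unmatched man passes over an edge of $G_X$ only if its woman is in $T_i$. Hence every man with a nonempty choice set receives its lowest-numbered member in copies 1 and 3, and its highest-numbered member in copy 2.

By stage 2, copies 1 and 2 match the same women. Comparing the sums of their numbers shows that every nonempty choice set is a singleton. So the copies agree after tier $i$, and the final matching is super-stable by~\eqref{eq:choice}.

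($\Leftarrow$) Let $M$ be super-stable in $G_X$. By~\eqref{eq:choice}, a man $u\in U_i$ who has a neighbor outside $T_i$ meets $M(u)$ first among such neighbors, under either tie-breaking. By induction over the men, each copy matches him to $M(u)$ after passing only women of $T_i$. The other men pass only women of $T_i$ and stay unmatched. Thus all copies compute $M$, and no test is violated. This proves the claim.

\medskip
We add the remaining requirements in copy 3. An edge $uw\notin F$ enters the matching exactly if $u$ carries 1 and $w$ carries 0 just before its comparator. At that point we insert $\tst(u,w)$ if the edge is forbidden, and $\tst(\mathbf1,u)$ and $\tst(w,\mathbf0)$ if it is forced.

At the end, the ones on the men's lines mark the unmatched men. Run the network once with all $6k$ literal lines set to 0 and once with all set to 1. The results differ on $6k$ lines, and by monotonicity all other lines have known final values. We sort the men's lines of copy 3 among these $6k$ lines with $O(k^2)$ comparators. One more test then enforces the bound $\nu$.

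The network has $6k$ literal lines and can be built in $O(m+k^2)$ time. It accepts some input exactly if the answer is yes. Theorem~\ref{th:network} with $c=6$ completes the proof. \qed
\end{proof}

The two other matching results in Table~\ref{ta:results} follow at once.

\begin{corollary}
Suppose that the lists of one side are derived from a given master list. The bound of Theorem~\ref{th:super} also holds for strong stability if ties occur on at most one side. In particular, it holds for deciding whether such an instance with strict lists has a socially stable matching of size at least $\nu$.
\end{corollary}

\begin{proof}
A vertex with a strict list is never indifferent between an edge outside $M$ and its situation in $M$. So if one side has strict lists, every super-blocking edge is strongly blocking. If both sides have strict lists, both notions coincide with classical blocking. \qed
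\end{proof}

\section{Conclusion}

A master list on one side leaves super-stability with free edges NP-complete, but it makes the problem exponentially easier than trying all sets of free edges. Our proof uses the master list to arrange the instance as a sequence of steps, none of which increases distances. It is open whether the base 2 can be beaten without a master list. It is also open for strong stability with ties on both sides, where each tier poses a perfect matching problem that our reduction does not express. Finally, it would be good to have a moderate explicit value of $\varepsilon$, a deterministic algorithm, or one that runs in polynomial space.

\end{document}
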